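\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\title{Flattening without a rotation:\\ optimal inner-product sketches and binary embeddings in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
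To estimate the inner product of two unit vectors up to an error $\eps$, with failure probability $\delta$, one needs $m\asymp\eps^{-2}\log(1/\delta)$ bits per vector. Known encoders of this size start with a linear random projection, whose cost exceeds the size of the input by a logarithmic factor or more. We show that this overhead is unnecessary. For all $\eps$ and $\delta$, we construct a data-oblivious encoder that turns a vector $\bs x$ with $\|\bs x\|_0$ nonzero entries into $O(m)$ bits in time $O(\|\bs x\|_0+m)$, together with a decoder that runs in time $O(m)$. For every fixed $\eps$, we reach the same size and time with an angle-preserving embedding into the Hamming cube. The method also gives a Johnson--Lindenstrauss map for well-separated points. The constructions are nonlinear: each coordinate receives a share of the work proportional to its square.
\end{abstract}

\section{Introduction}

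Nearest-neighbour search, kernel methods and distributed learning handle large collections of vectors of which only the inner products matter. It is then natural to replace each unit vector $\bs x\in\R^d$ by a short bit string. The encoder is drawn at random before the data are seen, and the strings of any two fixed vectors should determine their inner product up to $\eps$ with probability $1-\delta$. Taking $\delta$ of order $n^{-2}$ covers all pairs among $n$ points. The size of such strings is well understood. The signs of $m\asymp\eps^{-2}\log n$ Gaussian projections suffice \cite{Cha02}. This order is optimal for oblivious embeddings into the Hamming cube \cite{YCP15}, and for any encoding at all when $\eps^{-2}\log n\le d\le n$ and $\eps\ge n^{-0.49}$ \cite{AK17}.

The time needed to compute the strings is less well understood. A Gaussian matrix costs $m$ operations per nonzero entry. The problem of combining the optimal number of bits with an almost linear running time was raised in \cite{YCP15,DS18}, with $O(d\log d)$ as the target. The only evident limit is lower: one has to read the input and write the output.

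Work on this problem has mostly followed two lines. The first flattens the vector with a fast random rotation, typically a randomized Hadamard transform \cite{AC09}. This gives the optimal size in time $O(d\log d)$ when $\log n$ is at most about $\sqrt d$ \cite{YCP15,DS18}, and covers wider ranges at the price of logarithmic factors in the size \cite{DS20,DMS24}. The underlying projections take time of order at least $d\log m$, even for sparse inputs \cite{AL09,JPSSS22,Chi26}. The second line uses sparse matrices \cite{DKS10,KN14}. These need $O(\eps^{-1}\log n)$ entries per column, which cannot be improved in general by more than a factor $\log(1/\eps)$ \cite{NN13}. Sparser matrices work if the input is assumed to be flat already \cite{Mat08,FKL18,ZS21}. Outside these two lines, coordinated sampling \cite{DFMSZ24} runs in linear time, but it stores an index and a value for each sample and so does not attain the optimal number of bits.

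In this work, we remove the overhead on the input without any flatness assumption. With the optimal $m=O(\eps^{-2}\log(1/\delta))$ in each case, we obtain:
\begin{itemize}
\item[\emph{(i)}] an inner-product sketch of $O(m)$ bits, with encoding time $O(\|\bs x\|_0+m)$ and decoding time $O(m)$, for all $d$, $\eps$ and $\delta$ (Thm.~\ref{thm:main});
\item[\emph{(ii)}] an embedding into $\{\pm1\}^m$ whose Hamming distances approximate angles, computable in time $O(\|\bs x\|_0+C_\eps m)$ (Thms.~\ref{thm:embed} and~\ref{thm:pair});
\item[\emph{(iii)}] a map of the unit ball into $\R^m$ that preserves distances of at least $\eta$ up to a factor $1\pm\eps$, computable in time $O(\|\bs x\|_0+C_\eps\eta^{-4}m)$ (Thm.~\ref{thm:embed}).
\end{itemize}
Result \emph{(i)} settles the encoding time of optimal-size sketches. Its decoder is not a Hamming distance. Result \emph{(ii)} settles the Hamming version for every fixed $\eps$, but we do not determine the best $C_\eps$: ours is $\exp(O(\eps^{-1/2}))$, or polynomial in $1/\eps$ if data and queries may use different maps.

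\section{Motivating example}

The obvious linear-time candidate is feature hashing \cite{CCF02,WDLSA09}. Each coordinate $i$ gets a uniform bucket $h_i\in[m]$ and a uniform sign $\sigma_i$, and $\bs x$ is mapped to the table $u_b=\sum_{i:h_i=b}\sigma_ix_i$. We would like the failure probability to be $\exp(-c\eps^2m)$. There are two obstacles.

First, large entries collide. The tables of the orthogonal vectors $\bs e_1$ and $\bs e_2$ have inner product $\pm1$ with probability $1/m$. Second, small entries pile up. Let $\bs x$ have $m\ge4$ entries equal to $m^{-1/2}$. With probability $(2m)^{-\lceil2\sqrt m\rceil}$, the first $\lceil2\sqrt m\rceil$ of them fall into the first bucket with a plus sign. Then $\|\bs u\|_2^2\ge4$ with conditional probability at least $1/2$.

Pile-ups can be stopped by letting buckets saturate. For collisions, one is tempted to send the few entries above some threshold through a separate, more expensive projection. But two nearly equal vectors may have all their nonzero entries on opposite sides of the threshold, and their images are then unrelated. So the treatment of an entry must depend on its size, while entries of different sizes must remain comparable. We achieve this with nested fingerprints in Sec.~\ref{sec:algo}, and with a slowly turning curve in Sec.~\ref{sec:embed}.

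\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\clip_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. A vector is given by the list of its nonzero entries, in increasing order of index. Arithmetic, comparisons, table look-ups and integer parts of polynomially bounded numbers have unit cost. We never pack several numbers into one machine word. The random tables are drawn once, and this is not counted in the encoding time.

Until the end of Sec.~\ref{sec:guar}, we fix integers $d,k\ge2$ and $p\ge1$, and set
\begin{equation}\label{eq:param}
m=k^2p,\qquad\text{so that}\qquad m/k=\sqrt{pm}=kp.
\end{equation}
One should think of $k\asymp1/\eps$ and $p\asymp\log(1/\delta)$. Inputs will be multiplied by $\sqrt m$, so the error we can afford is $O(kp)$.

\paragraph{Dithered rounding}
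The \emph{dithered rounding} of $t\in\R$ is $\Q(t)=\lfloor t+\tau\rfloor$, where $\tau$ is uniform on $[0,1)$. The error $\Q(t)-t$ is centred and at most $1$ in absolute value. Different entries of a vector receive independent dithers. This rounding is applied to inner products in \cite{AK17}. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:round}
Let $\|\bs a\|^2,\|\bs a'\|^2\le5m$. Round at most $m$ prescribed entries of each vector, with independent dithers. With probability at least $1-4e^{-p}$, their inner product changes by at most $Ckp$.
\end{lemma}

\paragraph{Fingerprints}
Replacing an index by a short hash value is classical \cite{CFGMW78}, and so is spending more hash bits on more important items \cite{BGJ06}. We will describe the index of an entry of size $t$ by $t^2$ bits of the following word.

\begin{definition}[Labels]
Let $r=\lceil\log_2d\rceil$. The labels $\xi_i=(h_i,\sigma_i,w_i)$, $i\in[d]$, are independent and have independent components. The bucket $h_i\in[m]$ and the sign $\sigma_i$ are uniform. The infinite binary word $w_i$ consists of $r$ uniform bits, then the $r$-bit expansion of $i-1$, then zeros.
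\end{definition}

Let $w|_\ell$ denote the first $\ell$ letters of $w$. Write $j\sim_\ell i$ if $h_j=h_i$ and $w_j|_\ell=w_i|_\ell$. For $j\ne i$ and $\ell\ge0$,
\begin{equation}\label{eq:match}
\Pb(j\sim_\ell i\mid\xi_j)\le2^{-\ell/2}/m.
\end{equation}
Indeed, the prefixes agree with probability at most $2^{-\min\{\ell,r\}}$, and they never agree if $\ell\ge2r$.

\paragraph{Saturation}
The following variant of feature hashing prevents pile-ups.

\begin{definition}[Saturated table]\label{def:sat}
Let $\bs a\in\R^d$ with $\|\bs a\|_\infty\le\sqrt k$. Start from $\bs u=\bs0\in\R^m$. For $i=1,\dots,d$, add $\sigma_ia_i$ to $u_{h_i}$ if currently $|u_{h_i}|\le\sqrt k$, and do nothing otherwise. The final $\bs u$ is the \emph{saturated table} of $\bs a$.
\end{definition}

Saturation creates a bias. As in the analysis of flattened dithered quantizers in \cite{SJ24}, we accept this bias and bound it through the probability of saturation.

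\section{FD-Hash Algorithm}\label{sec:algo}

We now describe the sketch, which we call \emph{fingerprinted dithered hashing} (FD-Hash).

\medskip
\noindent\underline{\emph{Initialization:}} Draw the labels and two independent sets of $d+2m$ dithers. This takes $O(d+m)$ words of memory.

\medskip
\noindent\underline{\emph{Encoding:}} Given $\bs x$ in the unit ball, run the following steps once with each set of dithers. (Two independent dithers are used in the same way in \cite{DS20}.)
\begin{itemize}
\item[1)] \emph{Rounding.} Multiply $\bs x$ by $\sqrt m$, and apply $\Q$ to the at most $m$ entries of absolute value at least $1$. We keep the name $\bs x$ for the result. It satisfies
\begin{equation}\label{eq:rounded}
\|\bs x\|^2\le4m,\qquad\text{and each $x_i$ is an integer or has $|x_i|<1$.}
\end{equation}
Let $G(\bs x)=\{i:x_i^2\ge k\}$ be the set of \emph{large} coordinates.
\item[2)] \emph{Tables.} Let $\bs u$ be the saturated table of $\bs x$ with its large coordinates set to zero. Let
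$$\bar u_b=\sum_{i:\,h_i=b,\ |x_i|<1}\sigma_ix_i,\qquad b\in[m].$$
Store $\Q(\bs u)$ and $\Q(\bar{\bs u})$ in signed unary notation.
\item[3)] \emph{Records.} For each $i$ with $|x_i|\ge1$, store the record $(h_i,\ w_i|_{x_i^2},\ \sigma_ix_i)$. The records are listed bucket by bucket, with $m$ separators, so that $h_i$ need not be written out.
\end{itemize}

\noindent\underline{\emph{Decoding:}} Use the first encoding of $\bs x$ and the second encoding of $\bs y$. Denote the tables of $\bs y$ by $\bs v$ and $\bar{\bs v}$. For a bucket $b$ and a finite word $w$, let $U_{\bs x}(b,w)$ be the sum of $t$ over all records $(b,w',t)$ of $\bs x$ such that $t^2\ge k$ and $w$ is a prefix of $w'$. With $\emptyset$ the empty word, put
\begin{equation}\label{eq:S}
S(\bs x,\bs y)=\sum_{b=1}^m\Q(\bar v_b)\,\clip_k\big(U_{\bs x}(b,\emptyset)\big)+\sum_{\text{records }(b,w,t)\text{ of }\bs y}t\,\clip_{k|t|}\big(U_{\bs x}(b,w)\big).
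\end{equation}
Define $S^+(\bs y,\bs x)$ in the same way, with the two vectors exchanged and ``prefix'' replaced by ``proper prefix''. The decoder returns
\begin{equation}\label{eq:decoder}
\tfrac1m\big(\scp{\Q(\bs u)}{\Q(\bs v)}+S(\bs x,\bs y)+S^+(\bs y,\bs x)\big).
\end{equation}

Let us count the cost. The stored words have total length at most $4m$, so an encoding has $O(m+\|\bs u\|_1+\|\bar{\bs u}\|_1)$ bits. If either $\ell_1$-norm exceeds $4m$, the encoder \emph{aborts} and outputs zero tables and no records. The size is therefore always $O(m)$, and the encoding time is $O(\|\bs x\|_0+m)$. The decoder inserts the large records of each bucket into a binary prefix tree and computes all subtree sums. It then finds $U_{\bs x}(b,w)$, or its proper-prefix version, by walking along $w$. This takes $O(m)$ operations in total.

\section{Approximation Guarantees}\label{sec:guar}

For rounded vectors, the three terms of \eqref{eq:decoder} estimate the three terms of
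\begin{equation}\label{eq:split}
\scp{\bs x}{\bs y}=\sum_{i\notin G(\bs x)\cup G(\bs y)}x_iy_i+\sum_{i\in G(\bs x),\ |x_i|\ge|y_i|}x_iy_i+\sum_{i\in G(\bs y),\ |y_i|>|x_i|}x_iy_i.
\end{equation}
We begin with the first.

\begin{proposition}\label{prop:sat}
There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. Let $\|\bs a\|^2,\|\bs a'\|^2\le4m$ and $\|\bs a\|_\infty,\|\bs a'\|_\infty\le\sqrt k$. With probability at least $1-6e^{-p}$, the saturated tables $\bs u,\bs v$ of $\bs a,\bs a'$ satisfy
$$|\scp{\bs u}{\bs v}-\scp{\bs a}{\bs a'}|\le Ckp,\qquad\|\bs u\|^2,\|\bs v\|^2\le5m.$$
\end{proposition}

\begin{proof}
Let $\bs u^i,\bs v^i$ be the tables after step $i$. Their entries never exceed $2\sqrt k$ in absolute value. Let $T$ be the first $i$ with $\max\{\|\bs u^i\|^2,\|\bs v^i\|^2\}>5m$, and let $T=d$ if there is none. Let $\alpha_i$ and $\alpha_i'$ be the indicators of $|u^{i-1}_{h_i}|\le\sqrt k$ and $|v^{i-1}_{h_i}|\le\sqrt k$. The error made at step $i$ is
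\begin{align*}
X_i&:=\scp{\bs u^i}{\bs v^i}-\scp{\bs u^{i-1}}{\bs v^{i-1}}-a_ia_i'\\
&\phantom{:}=\sigma_i\big(\alpha_ia_iv^{i-1}_{h_i}+\alpha_i'a_i'u^{i-1}_{h_i}\big)-(1-\alpha_i\alpha_i')a_ia_i'.
\end{align*}
In particular $|X_i|\le5k$.

Let $\E_i$ denote expectation given $\xi_1,\dots,\xi_{i-1}$. These labels determine whether $i\le T$. If $i\le T$, each table has at most $5m/k$ saturated buckets before step $i$, so $\E_i(1-\alpha_i\alpha_i')\le10/k$. Since $\sigma_i$ is independent of $h_i$,
$$|\E_iX_i|\le\tfrac{10}k|a_ia_i'|,\qquad\E_iX_i^2\le10(a_i^2+a_i'^2)+\tfrac{10}ka_i^2a_i'^2\le20(a_i^2+a_i'^2).$$
Summed over $i\le T$, these bounds are at most $40kp$ and $160m$. Freedman's inequality (Lemma~\ref{lem:std}) and \eqref{eq:param} give
$$\Big|\scp{\bs u^T}{\bs v^T}-\sum_{i\le T}a_ia_i'\Big|\le C_1kp$$
with probability at least $1-2e^{-p}$, for an absolute constant $C_1$.

The same argument, with the same $T$, applies to the pairs $(\bs a,\bs a)$ and $(\bs a',\bs a')$. When all three estimates hold and $k\ge C_1$, both $\|\bs u^T\|^2$ and $\|\bs v^T\|^2$ are at most $4m+C_1kp\le5m$. Hence $T=d$, and the claim follows.
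\end{proof}

The next proposition explains the length of the fingerprints. Because of the clipping in \eqref{eq:S}, false matches with a record of value $t$ cause an error of at most $2kt^2$. Their probability decays exponentially in $t^2$. This is just enough for an exponential moment at scale $k$.

\begin{proposition}\label{prop:large}
Let $\bs x,\bs y$ be fixed vectors satisfying \eqref{eq:rounded}. With probability at least $1-Ce^{-p}$, the quantities $S(\bs x,\bs y)$ and $S^+(\bs y,\bs x)$ are within $Ckp$ of the second and third sums in \eqref{eq:split}, respectively.
\end{proposition}

\begin{proof}
We treat $S(\bs x,\bs y)$. Write $G=G(\bs x)$, and note that
$$|G|\le4m/k=4kp,\qquad\|\bs x_G\|_1:=\sum_{j\in G}|x_j|\le4m/\sqrt k.$$
Put $\ell_i=\lfloor y_i^2\rfloor$ and $\rho_i=\max\{1,|y_i|\}$. By \eqref{eq:rounded}, $\rho_i^2=\max\{1,\ell_i\}$. Since $\frac14<\frac12\log2$,
\begin{equation}\label{eq:decay}
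\rho_i\,e^{\rho_i^2/4}\,2^{-\ell_i/2}\le C.
\end{equation}

\emph{Step 1: the loads.} Define
$$A_b=\sum_{j\in G:\,h_j=b}|x_j|,\qquad R=\sum_{b=1}^mA_b\min\{A_b,k\}=\sum_{i\in G}|x_i|\min\{A_{h_i},k\}.$$
If $|x_i|>k$, the $i$-th term of the last sum is at most $x_i^2$. Otherwise it is at most
$$x_i^2+\min\Big\{k^2,\ \sum_{j\in G\setminus\{i\}}|x_ix_j|\,1_{h_j=h_i}\Big\}.$$
Apply Lemma~\ref{lem:dec} with $c_i=k^2$, $\mu_i=|x_i|\|\bs x_G\|_1/m$ and $\theta=k^{-2}$. As $\sum_i\mu_i\le16m/k$, we have with probability at least $1-e^{-p}$
\begin{equation}\label{eq:R}
R\le4m+4(16em/k+k^2p)\le Cm.
\end{equation}
This event depends only on $(\xi_j)_{j\in G}$.

\emph{Step 2: the rounding of $\bar{\bs v}$.} Since $|U_{\bs x}(b,\emptyset)|\le A_b$, we have $\sum_b\clip_k(U_{\bs x}(b,\emptyset))^2\le R$. Condition on labels satisfying \eqref{eq:R}. By Hoeffding's inequality, replacing $\Q(\bar v_b)$ by $\bar v_b$ changes \eqref{eq:S} by at most $C\sqrt{pm}=Ckp$, with probability at least $1-2e^{-p}$. After this replacement, \eqref{eq:S} equals $\sum_{i=1}^dX_i$, where
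$$X_i=y_i\clip_{k\rho_i}(\sigma_iU_i),\qquad U_i=U_{\bs x}(h_i,w_i|_{\ell_i}).$$
The records of indices other than $i$ contribute to $U_i$ at most
$$N_i=\sum_{j\in G\setminus\{i\}}|x_j|\,1_{j\sim_{\ell_i}i}$$
in absolute value.

\emph{Step 3: indices in $G$.} For $i\in G$, the record of $i$ is counted in $U_i$ exactly when $x_i^2\ge\ell_i$, that is, when $|x_i|\ge|y_i|$. Clipping changes $x_i$ only if $|x_i|>k|y_i|$, and then $|x_iy_i|\le x_i^2/k$. Moreover, $\clip_{k\rho_i}$ is $1$-Lipschitz and its range has length $2k\rho_i$. Therefore
$$\big|X_i-x_iy_i1_{|x_i|\ge|y_i|}\big|\le x_i^2/k+\min\{2k\rho_i^2,\ \rho_iN_i\}.$$
The first terms sum to at most $4kp$. For the second terms, apply Lemma~\ref{lem:dec} with $c_i=2k\rho_i^2$ and $\theta=1/(8k)$. By \eqref{eq:match} we may take $\mu_i=4\rho_i2^{-\ell_i/2}$, and \eqref{eq:decay} gives $e^{\theta c_i}\mu_i\le C$. With probability at least $1-e^{-p}$, the second terms thus sum to at most $C|G|+32kp\le Ckp$.

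\emph{Step 4: indices outside $G$.} Condition on labels $(\xi_j)_{j\in G}$ satisfying \eqref{eq:R}. The variables $X_i$, $i\notin G$, are then independent and symmetric, and $|X_i|\le k\rho_i^2$. Since $|U_i|\le N_i\le A_{h_i}$,
$$\clip_{k\rho_i}(U_i)^2\le N_i\min\{A_{h_i},k\rho_i\}\le\rho_i\sum_{j\in G}|x_j|\min\{A_{h_j},k\}\,1_{j\sim_{\ell_i}i}.$$
By \eqref{eq:match}, $\E X_i^2\le y_i^2\rho_i2^{-\ell_i/2}R/m$. Take $\theta=1/(8k)$. Using $\cosh z\le1+z^2e^{|z|}$, \eqref{eq:decay} and \eqref{eq:R}, we get
$$\E e^{\pm\theta X_i}\le1+\theta^2e^{\rho_i^2/8}\,\E X_i^2\le\exp(Cy_i^2/k^2).$$
The product of these bounds is at most $e^{Cp}$. Markov's inequality yields $|\sum_{i\notin G}X_i|\le Ckp$ with probability at least $1-2e^{-p}$.

Adding the errors of Steps 2--4 proves the claim for $S(\bs x,\bs y)$. The proof for $S^+(\bs y,\bs x)$ is the same with the vectors exchanged, except that the two inequalities in the first sentence of Step~3 become strict.
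\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\eps,\delta\in(0,\frac12)$. Run FD-Hash with $k=\lceil C/\eps\rceil$ and $p=\lceil\log(C/\delta)\rceil$, for a sufficiently large absolute constant $C$, so that $m=O(\eps^{-2}\log(1/\delta))$. Every $\bs x$ in the unit ball of $\R^d$ is encoded into $O(m)$ bits in time $O(\|\bs x\|_0+m)$, and decoding takes time $O(m)$. For any fixed $\bs x,\bs y$ in the unit ball, the decoder returns $\scp{\bs x}{\bs y}$ up to an additive error $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The bounds on size and time were shown in Sec.~\ref{sec:algo}. Each statement below fails with probability at most $Ce^{-p}$.

By Lemma~\ref{lem:round}, the first encoding step changes the inner product of the scaled vectors by at most $Ckp$. Condition on this step, which is independent of the labels and of the other dithers. By Prop.~\ref{prop:sat}, we have $\|\bs u\|^2,\|\bs v\|^2\le5m$, and $\scp{\bs u}{\bs v}$ is within $Ckp$ of the first sum in \eqref{eq:split}. By Lemma~\ref{lem:round}, so is $\scp{\Q(\bs u)}{\Q(\bs v)}$. Prop.~\ref{prop:large} handles the other two sums. The error of \eqref{eq:decoder} is therefore at most $Ckp/m=C/k$, unless the encoder aborts.

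To exclude an abort, note that $\|\bs u\|_1\le\sqrt m\|\bs u\|\le4m$. Also,
$$\|\bar{\bs u}\|_1=\max_{\bs s\in\{\pm1\}^m}\ \sum_{i:\,|x_i|<1}\sigma_is_{h_i}x_i.$$
Hoeffding's inequality and a union bound give $\Pb(\|\bar{\bs u}\|_1>4m)\le2^me^{-2m}\le e^{-p}$. The same holds for $\bs v$ and $\bar{\bs v}$. The choice of $k$ and $p$ finishes the proof.
\end{proof}

\section{Hamming and Euclidean Embeddings}\label{sec:embed}

We now require the decoder to be a Hamming or Euclidean distance. Sparse random matrices work well on flat vectors \cite{AC09,Mat08}, so the task is to flatten in linear time. We split each entry into a number of copies that grows like its square. Equal splitting of all coordinates appears in \cite{DKS10}, and splitting by weight in weighted MinHash \cite{BDF23}. To keep the Euclidean geometry, we let the splitting pattern change slowly with the size of the entry. This is a many-dimensional version of the logarithmic spiral used to study near-isometries in \cite{Joh61,Mat02}. In this section, elementary functions also have unit cost.

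Fix an integer $q\ge2$ and a flatness level $\mu\in(0,1]$, and set $\nu=\mu/q$. Let $\bs f_0,\bs f_1,\dots$ be unit vectors with disjoint supports, where $\bs f_j$ has $q^{2j}$ entries equal to $q^{-j}$.

\begin{definition}[Spiral flattening]
Let $\gamma(t)=\bs f_0$ for $0\le t\le\nu$. For $t=\nu q^{j+\vartheta}$, with an integer $j\ge0$ and $\vartheta\in[0,1)$, let
$$\gamma(t)=\cos(\pi\vartheta/2)\bs f_j+\sin(\pi\vartheta/2)\bs f_{j+1}.$$
Set $\psi(t)=t\,\gamma(|t|)$, and let $\Psi(\bs x)$ be the concatenation of $\psi(x_1),\dots,\psi(x_d)$.
\end{definition}

On the unit ball only finitely many $\bs f_j$ occur, so $\Psi$ takes values in some $\R^D$.

\begin{lemma}\label{lem:spiral}
Let $\kappa=\pi/(2\log q)$. The map $\Psi$ is odd and preserves norms. For $\bs x,\bs y$ in the unit ball,
$$\|\Psi(\bs x)\|_\infty\le\mu,\qquad\|\Psi(\bs x)\|_0\le\|\bs x\|_0+2q^4/\mu^2,$$
$$\big|\|\Psi(\bs x)-\Psi(\bs y)\|^2-\|\bs x-\bs y\|^2\big|\le\kappa^2\|\bs x-\bs y\|^2.$$
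The vector $\Psi(\bs x)$ can be computed in time $O(\|\bs x\|_0+q^4/\mu^2)$.
\end{lemma}

\begin{proof}
The first sentence holds because $\gamma(t)$ is a unit vector. If $0<|t|\le\nu$, then $\psi(t)$ has a single nonzero entry, equal to $t$. If $|t|=\nu q^{j+\vartheta}$, its entries are at most $|t|q^{-j}\le\mu$ in absolute value, and there are at most $2q^{2j+2}\le2q^4t^2/\mu^2$ of them. Summing over the coordinates gives the bounds on support and time.

For nonzero $s,t$, expanding the squares gives
$$\|\psi(s)-\psi(t)\|^2=(s-t)^2+st\,\|\gamma(|s|)-\gamma(|t|)\|^2.$$
As a function of $\log t$, the curve $\gamma$ is $\kappa$-Lipschitz. The last term is thus at most
$$\kappa^2|st|\log^2|s/t|\le\kappa^2(|s|-|t|)^2\le\kappa^2(s-t)^2$$
in absolute value. Here we used $|z|\le|e^{z/2}-e^{-z/2}|$ with $z=\log|s/t|$. If $st=0$, there is no error. Summing over the coordinates completes the proof.
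\end{proof}

For the projection, let $\beta_{bi}$ be Bernoulli with mean $1/m$ and $g_{bi}$ standard Gaussian, all independent. Set
$$Z_b(\bs a)=\sqrt m\sum_{i=1}^D\beta_{bi}g_{bi}a_i,\qquad b\in[m].$$
The $Z_b$ are independent and identically distributed, and $\E Z_b(\bs a)^2=\|\bs a\|^2$. We store the nonzero coefficients column by column. If $\|\bs a\|_0=s$, the number $N$ of coefficients to be read is binomial with mean $s$, so
$$\Pb(N>2s+m)\le e^{(e-1)s-2s-m}\le e^{-m}.$$
In that event we stop and output a fixed value. The time is then always $O(s+m)$. The added failure probability $e^{-m}$ is absorbed in the bounds below.

\begin{theorem}\label{thm:embed}
Let $\eps,\delta\in(0,\frac12)$ and $m=\lceil C\eps^{-2}\log(1/\delta)\rceil$. Let $d_H$ be the Hamming distance divided by $m$.
\begin{itemize}
\item[1)] There is a random map $f:\mathbb S^{d-1}\to\{\pm1\}^m$, computable in time $O(\|\bs x\|_0+e^{C/\sqrt\eps}\log(1/\delta))$, such that any fixed $\bs x,\bs y$ satisfy, with probability at least $1-\delta$,
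$$\big|d_H(f(\bs x),f(\bs y))-\tfrac1\pi\angle(\bs x,\bs y)\big|\le\eps.$$
\item[2)] For $\eta\in(0,1]$, there is a random map $F$ from the unit ball to $\R^m$, computable in time $O(\|\bs x\|_0+e^{C/\sqrt\eps}\eta^{-4}\log(1/\delta))$, such that any fixed $\bs x,\bs y$ with $\|\bs x-\bs y\|\ge\eta$ satisfy, with probability at least $1-\delta$,
$$(1-\eps)\|\bs x-\bs y\|\le\|F(\bs x)-F(\bs y)\|\le(1+\eps)\|\bs x-\bs y\|.$$
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove both parts with error $C\eps$ and then rescale $\eps$. Take $q=\lceil\exp(\pi/(2\sqrt\eps))\rceil$, so that $\kappa^2\le\eps$. Write $\bs a=\Psi(\bs x)$ and $\bs a'=\Psi(\bs y)$. The running times follow from Lemma~\ref{lem:spiral} and the values of $\mu$ chosen below.

1) Take $\mu=\eps/\sqrt m$ and $f(\bs x)=(\sgn Z_b(\Psi(\bs x)))_{b\in[m]}$. Since $\Psi$ is odd, Lemma~\ref{lem:spiral} shows that $\|\bs a\pm\bs a'\|$ is within $2\eps$ of $\|\bs x\pm\bs y\|$. By \eqref{eq:angle}, $|\angle(\bs a,\bs a')-\angle(\bs x,\bs y)|\le6\eps$. By Lemma~\ref{lem:sign}, each bit of $f(\bs x)$ differs from the same bit of $f(\bs y)$ with a probability within $C\eps$ of $\angle(\bs x,\bs y)/\pi$. These $m$ events are independent, and Hoeffding's inequality gives the claim.

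2) Take $\mu=\eps\eta^2/(8\sqrt m)$ and $F(\bs x)=m^{-1/2}(\clip_{1/\eps}Z_b(\Psi(\bs x)))_{b\in[m]}$. Put $\bs z=\bs a-\bs a'$ and
$$Y_b=\clip_{1/\eps}Z_b(\bs a)-\clip_{1/\eps}Z_b(\bs a').$$
Then $|Y_b|\le\min\{|Z_b(\bs z)|,2/\eps\}$. Lemma~\ref{lem:spiral} gives $\|\bs z\|^2\ge\eta^2/2$, and hence
\begin{equation}\label{eq:zflat}
\sqrt m\|\bs z\|_\infty\le\eps\eta^2/4\le\min\{\eps\|\bs z\|^2/2,\ \|\bs z\|\}.
\end{equation}
Whenever $|\theta|\sqrt m\|\bs z\|_\infty\le1$,
$$\E e^{\theta Z_b(\bs z)}\le\exp\Big(\tfrac1m\sum_i\big(e^{\theta^2mz_i^2/2}-1\big)\Big)\le e^{\theta^2\|\bs z\|^2}.$$
By \eqref{eq:zflat}, the choice $\theta=\pm t/(2\|\bs z\|^2)$ is allowed for $0\le t\le2/\eps$. Since $|Y_b|\le2/\eps$, it follows that
$$\Pb(|Y_b|>t)\le2\exp\big(-t^2/(4\|\bs z\|^2)\big)\qquad\text{for all }t\ge0.$$
By Bernstein's inequality, $\|F(\bs x)-F(\bs y)\|^2=\frac1m\sum_bY_b^2$ is within $\eps\|\bs z\|^2$ of $\E Y_1^2$, with probability at least $1-2e^{-c\eps^2m}$.

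It remains to bound the bias. We have $Y_1=Z_1(\bs z)$ unless one of the two values is clipped. By Chebyshev's inequality this has probability at most $2\eps^2$. By \eqref{eq:zflat},
$$\E Z_1(\bs z)^4\le3\big(\|\bs z\|^4+m\|\bs z\|_\infty^2\|\bs z\|^2\big)\le6\|\bs z\|^4.$$
The Cauchy--Schwarz inequality now gives $0\le\|\bs z\|^2-\E Y_1^2\le\sqrt{12}\,\eps\|\bs z\|^2$. Finally, Lemma~\ref{lem:spiral} compares $\|\bs z\|$ with $\|\bs x-\bs y\|$.
\end{proof}

The embedding can also be made uniform over all sparse vectors. The case $s=d$ below embeds the whole sphere, with $O_\eps(d)$ bits and in time $O_\eps(d)$.

\begin{corollary}
Let $1\le s\le d$ and $\eps\in(0,\frac12)$. There is a map $f$ from the $s$-sparse unit vectors to $\{\pm1\}^m$, with $m=O(\eps^{-2}s\log(ed/(\eps s)))$, such that $|d_H(f(\bs x),f(\bs y))-\angle(\bs x,\bs y)/\pi|\le\eps$ for all pairs. It is computable in time $O(e^{C/\sqrt\eps}s\log(ed/s))$.
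\end{corollary}

\begin{proof}
Round each entry to the nearest multiple of $\eps/(4\sqrt s)$ and normalize. This takes time $O(s)$ and turns the vector by an angle of at most $\eps/4$. By a volume count, there are at most $n=\binom ds(C/\eps)^s$ possible results. Apply Thm.~\ref{thm:embed} to them, with error $\eps/2$ and $\delta=1/(4n^2)$, and take a union bound.
\end{proof}

\begin{remark}
The exponential factor is unavoidable for a single map that flattens coordinate by coordinate. Suppose that $\psi(0)=0$, that $\psi$ preserves distances up to $1\pm\eps$, and that $\|\psi(t)\|_\infty\le\mu$ for all $t$. The law of cosines gives $\angle(\psi(t),\psi(2t))\le C\sqrt\eps$. For small $\eps$ and $T=2^{\lfloor c/\sqrt\eps\rfloor}$, it follows that
$$\mu\|\psi(\mu)\|_1\ge\scp{\psi(\mu)}{\psi(T\mu)}\ge T\mu^2/2.$$
Since $\|\psi(\mu)\|\le2\mu$, the vector $\psi(\mu)$ has at least $T^2/16$ nonzero entries.
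\end{remark}

With one map for data and another for queries, the factor becomes polynomial.

\begin{theorem}\label{thm:pair}
With $\eps,\delta,m$ as in Thm.~\ref{thm:embed}, there are random maps $f_1,f_2:\mathbb S^{d-1}\to\{\pm1\}^m$, computable in time $O(\|\bs x\|_0+\eps^{-8}m)$, such that any fixed $\bs x,\bs y$ satisfy, with probability at least $1-\delta$,
$$\big|\sqrt3\cos\big(\pi\,d_H(f_1(\bs x),f_2(\bs y))\big)-\scp{\bs x}{\bs y}\big|\le\eps.$$
\end{theorem}

\begin{proof}
Take $q=\lceil1/\eps\rceil$ and $\mu=\eps/\sqrt m$. Let $j(s)$ be the least $j\ge0$ with $|s|\le\nu q^j$, and let
$$J(t)=\{j\ge0:\ |t|\le\nu q^{j+1},\text{ and either }j=0\text{ or }|t|>\nu q^{j-2}\}.$$
This set has between one and three elements. Put $\psi_1(s)=s\bs f_{j(s)}$ and $\psi_2(t)=t\sum_{j\in J(t)}\bs f_j$. Both $\psi_1(t)$ and $\psi_2(t)$ have at most $1+3q^6t^2/\mu^2$ nonzero entries, each of absolute value at most $\mu$.

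If $j(s)\in J(t)$, then $\scp{\psi_1(s)}{\psi_2(t)}=st$. Otherwise the inner product is zero, and either $|t|>q|s|$ or $|s|>q|t|$, so that $|st|\le\eps(s^2+t^2)$. The concatenated maps therefore satisfy
$$|\scp{\Psi_1(\bs x)}{\Psi_2(\bs y)}-\scp{\bs x}{\bs y}|\le2\eps,\qquad\|\Psi_1(\bs x)\|=1,\qquad1\le\|\Psi_2(\bs y)\|^2\le3.$$
Append $\lceil2/\mu^2\rceil$ zeros to $\Psi_1(\bs x)$, and as many equal entries to $\Psi_2(\bs y)$, chosen to make its norm $\sqrt3$. These entries are at most $\mu$. Let $f_1$ and $f_2$ be the signs of the $Z_b$ at the two padded vectors. By Lemma~\ref{lem:sign} and Hoeffding's inequality, $\pi d_H$ is within $C\eps$ of the angle between the padded vectors, with probability at least $1-\delta$. Rescaling $\eps$ gives the result.
\end{proof}

Unlike FD-Hash, the maps of this section store a matrix with about $D$ nonzero entries. For fixed $\eps$ and $\eta$ this is $O(dm)$, as for a dense Gaussian embedding.

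\appendix
\section{Auxiliary Results}

We first record the standard inequalities used above; see \cite{Ver18} for the first two and \cite{Fre75} for the third.

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[1)] (Hoeffding) If the $X_i$ are independent and centred with $|X_i|\le c_i$, then $\Pb(\sum_iX_i>t)\le\exp(-t^2/(2\sum_ic_i^2))$ for $t>0$.
\item[2)] (Bernstein) If $Y_1,\dots,Y_m$ are i.i.d.\ with $\Pb(|Y_1|>t)\le2e^{-t^2/4}$ for all $t\ge0$, then $\Pb(|\frac1m\sum_bY_b^2-\E Y_1^2|>\eps)\le2e^{-c\eps^2m}$ for $0<\eps\le1$.
\item[3)] (Freedman) If the $X_i$ are martingale differences with $|X_i|\le K$, whose conditional variances sum to at most $V$, then $|\sum_iX_i|\le\sqrt{2Vp}+Kp$ with probability at least $1-2e^{-p}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\tilde{\bs a},\tilde{\bs a}'$ be the rounded vectors. The inner product changes by $\scp{\tilde{\bs a}-\bs a}{\bs a'}+\scp{\tilde{\bs a}}{\tilde{\bs a}'-\bs a'}$, and $\|\tilde{\bs a}\|\le\|\bs a\|+\sqrt m$. Apply Hoeffding's inequality to the first term, and to the second conditionally on $\tilde{\bs a}$.
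\end{proof}

The next lemma controls sums of capped collision counts. Its proof uses the usual decoupling by a random subset.

\begin{lemma}\label{lem:dec}
Let $(\xi_i)_{i\in G}$ be finitely many independent random variables. For $i\ne j$, let $\phi_{ij}\ge0$ be a function of $(\xi_i,\xi_j)$. Suppose that $\sum_{j\ne i}\E[\phi_{ij}\mid\xi_j]\le\mu_i$ almost surely. Then for all $c_i\ge0$ and $\theta,p>0$, with probability at least $1-e^{-p}$,
$$Y:=\sum_{i\in G}\min\Big\{c_i,\sum_{j\ne i}\phi_{ij}\Big\}\le4\Big(\sum_{i\in G}e^{\theta c_i}\mu_i+\frac p\theta\Big).$$
\end{lemma}

\begin{proof}
Let $I\subset G$ be an independent uniform subset, and let $Y_I=\sum_{i\notin I}\min\{c_i,\sum_{j\in I}\phi_{ij}\}$. The function $\min\{c_i,\cdot\}$ is subadditive. Given $i\notin I$, the set $I$ and its complement in $G\setminus\{i\}$ have the same law. So the conditional mean of the $i$-th term of $Y_I$ is at least half the $i$-th term of $Y$. As $\Pb(i\notin I)=\frac12$, we get $Y\le4\E_IY_I$.

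Given $I$ and $(\xi_j)_{j\in I}$, the terms of $Y_I$ are independent, lie in $[0,c_i]$, and have mean at most $\mu_i$. On this interval $e^{\theta y}\le1+\theta ye^{\theta c_i}$. By Jensen's inequality,
$$\E e^{\theta Y/4}\le\E e^{\theta Y_I}\le\exp\Big(\theta\sum_ie^{\theta c_i}\mu_i\Big).$$
Markov's inequality concludes the proof.
\end{proof}

Finally, we show that a sparse Gaussian hyperplane separates two flat vectors about as often as a dense one. For unit vectors at angle $\varphi$, we have $(\|\bs a+\bs a'\|,\|\bs a-\bs a'\|)=2(\cos\frac\varphi2,\sin\frac\varphi2)$. Comparing an arc with its chord, we obtain for any two pairs of unit vectors
\begin{equation}\label{eq:angle}
|\angle(\bs a,\bs a')-\angle(\bs x,\bs y)|\le3\max_\pm\big|\|\bs a\pm\bs a'\|-\|\bs x\pm\bs y\|\big|.
\end{equation}

\begin{lemma}\label{lem:sign}
Let $\bs a,\bs a'$ be unit vectors with $\|\bs a\|_\infty,\|\bs a'\|_\infty\le\mu$. With the convention $\sgn0=1$,
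$$\big|\Pb\big(\sgn Z_1(\bs a)\ne\sgn Z_1(\bs a')\big)-\tfrac1\pi\angle(\bs a,\bs a')\big|\le8\mu\sqrt m.$$
\end{lemma}

\begin{proof}
Let $\bs P$ be the diagonal matrix with entries $\sqrt m\,\beta_{1i}$. For $\bs z\ne\bs0$, the variable $\|\bs P\bs z\|^2$ has mean $\|\bs z\|^2$ and variance at most $m\|\bs z\|_\infty^2\|\bs z\|^2$. Hence
$$\E\big|\|\bs P\bs z\|-\|\bs z\|\big|\le\|\bs z\|^{-1}\,\E\big|\|\bs P\bs z\|^2-\|\bs z\|^2\big|\le\sqrt m\|\bs z\|_\infty.$$
Let $\Delta$ be the sum of $|\|\bs P\bs z\|-\|\bs z\||$ over $\bs z=\bs a,\ \bs a',\ \bs a+\bs a',\ \bs a-\bs a'$. Then $\E\Delta\le8\mu\sqrt m$.

Condition on $\bs P$. If $\Delta<1$, then $\bs P\bs a$ and $\bs P\bs a'$ are nonzero, and by rotation invariance the signs differ with probability $\angle(\bs P\bs a,\bs P\bs a')/\pi$. Normalizing these two vectors moves them by $|\|\bs P\bs a\|-1|$ and $|\|\bs P\bs a'\|-1|$. The sum and difference of the normalized vectors therefore have norms within $\Delta$ of $\|\bs a\pm\bs a'\|$. By \eqref{eq:angle}, the conditional probability is within $\Delta$ of $\angle(\bs a,\bs a')/\pi$. This is trivially true if $\Delta\ge1$. Taking expectations finishes the proof.
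\end{proof}

\end{document}
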